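\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\tO}{\tilde O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\title{Optimal Subquadratic Coreset Bounds for Subspace Approximation via Correlated Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
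Fitting a low-dimensional subspace to high-dimensional data is a basic task in machine learning. In the \emph{$(k,z)$-subspace approximation problem}, the cost of a subspace of dimension at most $k$ is the sum of the $z$-th powers of its distances to the data. An \emph{$\eps$-coreset} is a weighted subset that preserves all these costs up to a factor $1\pm\eps$. For $k\ge2$, the known size bounds that are polynomial in the ambient dimension $d$ are at least quadratic in $1/\eps$.

We show that this barrier can be broken for every fixed rank and every dataset, and we determine by how much. Fix $k$, and fix $z\ge1$ that is not an even integer. For $\log(1/\eps)\lesssim d\le\eps^{-2}$, the optimal coreset size is, up to logarithmic factors,
\[
\sqrt d\,\eps^{-1}\quad\text{if }k\le 2z+1,
\qquad\qquad
d^{\frac{2z+1}{k+2z+1}}\,\eps^{-\frac{2k}{k+2z+1}}\quad\text{if }k\ge 2z+1 .
\]
We also determine the optimal size in every fixed dimension. The upper bounds come from a correlated sampler whose analysis rests on a dimension-free decomposition of distance functions to subspaces. The lower bounds hold for all weighted subsets, however they are constructed.
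\end{abstract}

\section{Introduction}

A coreset replaces a large dataset by a small weighted subset on which every candidate solution has nearly the same cost. Most constructions draw points independently from a suitable distribution, and therefore need about $\eps^{-2}$ points for accuracy $\eps$. Correlating the choices can do better, either through determinantal point processes~\cite{BGST24} or through discrepancy minimization~\cite{KL19,PT20}. For nonsmooth objectives, however, the gain in the exponent usually fades as the dimension grows.

\emph{Subspace approximation} is, together with clustering, one of the most studied objectives in this area. Given $\cP\subset\R^d$, it asks for a linear subspace $F$ of dimension at most $k$ that minimizes $\sum_{a\in\cP}\dist(a,F)^z$. The case $z=2$ is principal component analysis, and $z=1$ is its standard robust variant. The problem contains the fitting of affine flats of dimension $k-1$. In particular, $k=1$ covers $(1,z)$-clustering and the geometric median.

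Coresets of size polynomial in $k$, $d$ and $1/\eps$ were given in~\cite{FMSW10,FL11,VX12}. The dependence on $d$ was removed in~\cite{SW18,HV20}, and nearly optimal dimension-free bounds were obtained recently in~\cite{LMW26}. All of these bounds are at least quadratic in $1/\eps$. Smaller exponents are known at the two extreme ranks. For hyperplanes ($k=d-1$) in fixed dimension, the exponent is $2(d-1)/(d+2z)$. This is the zonoid approximation theorem when $z=1$~\cite{BLM89,Mat96,Sie23}, and it was extended to odd $z$ in~\cite{LLW23}. For the geometric median in $\R^D$, the size is $\tilde\Theta(\eps^{-D/(D+1)})$ when $D$ is fixed~\cite{AS24}, and it is $\tO(\sqrt D/\eps)$ in general~\cite{HHHW23}.

Chakraborty, Mukherjee, Revankar and Tran~\cite{CMRT26} used determinantal sampling to obtain clustering coresets with exponent $2d/(d+1)$, under distributional assumptions. They asked whether such improvements are possible in high dimension without dimensionality reduction, and whether their framework extends to regression and subspace approximation. Taken together, these suggest the following question. Does subspace approximation have coresets whose exponent stays below $2$ as the dimension grows, and if so, what is the best exponent?

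\medskip\noindent\textbf{Our Contribution.}
We answer this question without any assumption on the data, and we also find the optimal dependence on $d$. Let $N(d,\eps)$ be the least $N$ such that every finite weighted dataset in $\R^d$ has an $\eps$-coreset of size at most $N$.

\begin{theorem}\label{thm:main}
Fix an integer $k\ge1$ and a real $z\ge1$ that is not an even integer. Let $\eps$ be sufficiently small and let $k<d\le\eps^{-2}$.
\begin{enumerate}[label=(\roman*)]
\item If $k\ge2z+1$, then
$N(d,\eps)=\tilde\Theta\big(d^{\frac{2z+1}{k+2z+1}}\,\eps^{-\frac{2k}{k+2z+1}}\big)$.
\item If $k<2z+1$ and $d\ge 2\log_2(1/\eps)+4$, then $N(d,\eps)=\tilde\Theta(\sqrt d/\eps)$.
\item If $k<2z+1$ and $d$ is fixed, then
$N(d,\eps)=\tilde\Theta_d\big(\eps^{-\frac{2(d-1)}{2d+2z-k-1}}\big)$.
\end{enumerate}
For $d\ge\eps^{-2}$, $N(d,\eps)=\tilde\Theta(\eps^{-2})$. The same bounds hold for affine flats of dimension at most $k-1$ in $\R^{d-1}$.
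\end{theorem}

Here tildes hide factors $C\log^C(1/\eps)$, where $C$ depends only on $k$ and $z$, and also on $d$ in (iii). The exponent in (i) is the one for hyperplanes in $\R^{k+1}$. Thus, from rank $2z+1$ on, the ambient dimension has no effect on the exponent of $1/\eps$. For robust principal component analysis in high dimension, the optimal size is about $\sqrt d/\eps$ for ranks $1$, $2$ and $3$. It is about $d^{3/7}\eps^{-8/7}$ for rank $4$ and $d^{3/8}\eps^{-5/4}$ for rank $5$. Up to logarithmic factors, the theorem contains the coreset sizes quoted above for the two extreme ranks, and it shows that the bound of~\cite{HHHW23} is tight when $\log(1/\eps)\lesssim D\le\eps^{-2}$.

On the technical side, we write $\dist(a,F)^z$ as a superposition of functions $h^z/(1+\dist(a,F)^2/h^2)$ over scales $h$. An explicit tensor computation bounds the discrepancy at scale $h$ by $\sqrt d\,h^{z-(k-1)/2}$, which explains the threshold $k=2z+1$. Above the threshold this is too weak at fine scales. The main step (Theorem~\ref{thm:decomp}) shows that, on $m$ points, the factor $h^{-(k-1)/2}$ stops growing at $h=(d/m)^{1/k}$. For each query we change coordinates using a maximum-volume basis taken from a small sample. In the new coordinates, the distance function agrees on most of the data with a function that is singular along a single line. Such a singularity costs only a logarithm, so $k-1$ sample points suffice in place of $k$. This saving gives the optimal exponent.

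Several ingredients are borrowed. The sampler is the random walk of~\cite{LM15}, run orthogonally to top singular vectors as in~\cite{Lar19}. We use the calculus of factorization norms~\cite{MNT20}, and tensor-power features as in~\cite{KL19,HHHW23}. The sampling step follows Clarkson~\cite{Cla95}. Theorem~\ref{thm:decomp} is a high-dimensional relative of the discrepancy bound for halfspaces~\cite{Mat95}, and a similar exponent occurs in approximate nearest neighbor search with flat queries~\cite{MNSS15}. The lower bound combines Beck's Fourier method~\cite{BC87} with orthogonal offsets, which are common in coreset lower bounds~\cite{PT20,CLSS22}.

\section{Preliminaries}\label{sec:prelims}

\noindent\textbf{Notations.}
Constants may depend on $k$ and $z$. We write $|\cdot|$ for the Euclidean norm and $P_V$ for the orthogonal projection onto $V$. A symmetric matrix $Q$ is identified with the form $Q(x)=x^\top Qx$. When $m$ points are under discussion, $\tO$ hides powers of $\log m$.

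A \emph{maximum-volume basis} of a finite set of vectors is a basis of their span, chosen from the set, whose parallelotope has the largest volume. By Cramer's rule, every vector of the set has coefficients in $[-1,1]$ in this basis.

\medskip\noindent\textbf{$(k,z)$-Subspace Approximation and Coresets.}
For a finite set $\cP\subset\R^d$ with weights $w>0$, let $\cost(\cP,F)=\sum_{a\in\cP}w(a)\dist(a,F)^z$.

\begin{definition}[Coreset]
An \emph{$\eps$-coreset} of $\cP$ is a subset $\mathcal S\subseteq\cP$ with new nonnegative weights such that $\cost(\mathcal S,F)\in(1\pm\eps)\cost(\cP,F)$ for every linear subspace $F$ of dimension at most $k$.
\end{definition}

In the \emph{affine problem}, $\cP\subset\R^{d-1}$ and $F$ ranges over flats of dimension at most $k-1$. This problem has coresets of size $N(d,\eps)$. Indeed, the distance from $(L,a)$ to $\spn(\{L\}\times F)$ tends to $\dist(a,F)$ as $L\to\infty$. The query $\{0\}$ shows that coresets of $\{L\}\times\cP$ have bounded weights, and any limit point of them is a coreset for the affine problem. We therefore prove upper bounds for subspaces and lower bounds for flats.

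\medskip\noindent\textbf{Factorization norms.}
For $\cG\subseteq\R^m$, let $\gamma_2(\cG)$ be the least $\Gamma$ with the following property. There are vectors $\phi_1,\dots,\phi_m$ of norm at most $1$ in a Hilbert space such that every $g\in\cG$ has the form $g(i)=\ip{\phi_i}{\psi_g}$ with $|\psi_g|\le\Gamma$. Complex Hilbert spaces give the same value.

We use the following standard rules~\cite{MNT20}. The quantity $\gamma_2$ is subadditive under sums and integrals of families, and submultiplicative under coordinatewise products. It is unchanged by taking the closed symmetric convex hull. It does not increase under multiplication by a fixed vector in $[-1,1]^m$. Finally, concatenating the vectors $\phi_i$ gives
\begin{equation}\label{eq:union}
\gamma_2(\cG_1\cup\dots\cup\cG_J)\le\sqrt J\,\max_j\gamma_2(\cG_j).
\end{equation}

\noindent\textbf{A correlated sampler.}
We reweight $m$ points at a time by factors $1+\chi_i$, where $\chi$ is the following random vector.

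\begin{definition}[Edge walk~\cite{LM15}]
Let $W\subseteq\R^m$ be a subspace. Run a standard Brownian motion in $W$ from the origin. Whenever a coordinate reaches $\pm1$, freeze it, and continue with increments in the subspace $W_t\subseteq W$ on which all frozen coordinates vanish. Let $\chi\in W\cap[-1,1]^m$ be the position at time $16$.
\end{definition}

\section{Coreset Construction beyond the Quadratic Barrier}\label{sec:upper}

\subsection{General sampler guarantees}

We first state what the sampler achieves for abstract families of vectors.

\begin{theorem}[Sampler Guarantees]\label{thm:sampler}
Let $\cG\subset\R^m$ be finite with $\gamma_2(\cG)\le1$. Let $\cH_1,\dots,\cH_J\subset\R^m$ satisfy $\gamma_2(\cH_j)\le1$, and suppose that each $\cH_j$ is supported on a fixed set of at most $\sigma$ coordinates. Let $W_0$ be a subspace of codimension at most $m/4$. Then there is $\chi\in W_0\cap[-1,1]^m$, with at least $m/8$ coordinates equal to $-1$, such that
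\[
\max_{g\in\cG}|\ip\chi g|=O\big(\sqrt{\log(2|\cG|)}\big),
\qquad
\max_j\sup_{g\in\cH_j}|\ip\chi g|=O\big(\sqrt{\sigma\log(2J)}\big).
\]
\end{theorem}

\begin{proof}
Let $\Phi$ have as columns the vectors $\phi_i$ of a factorization of $\cG$. Its squared Hilbert--Schmidt norm is at most $m$, so at most $m/4$ of its singular values exceed $2$. Hence there is $W\subseteq W_0$ with $\dim W\ge m/2$ and $\|\Phi P_W\|\le2$. Run the edge walk in $W$. Then
\[
m\ge\E|\chi|^2=\E\int_0^{16}\dim W_t\,dt\ge16\,\E\dim W_{16}.
\]
So with probability at least $3/4$ we have $\dim W_{16}\le m/4$, and at least $m/4$ coordinates are frozen.

For every $g\in\R^m$, the inner product of the walk with $g$ is a continuous martingale with quadratic variation at most $16|P_Wg|^2$. Thus $\E e^{\ip\chi g}\le e^{8|P_Wg|^2}$. For $g\in\cG$ we have $|P_Wg|\le2$, and a union bound gives the first estimate with probability at least $7/8$.

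Now let $\phi_i$ factorize $\cH_j$, and let $Z=\sum_i\chi_i\phi_i$, with the sum taken over the support of $\cH_j$. For an orthonormal basis $(f_l)$ and $q\ge2$, Minkowski's inequality gives
\[
(\E|Z|^q)^{2/q}\le\sum_l\big(\E|\ip Z{f_l}|^q\big)^{2/q}
\le O(q)\sum_{l}\sum_i\ip{\phi_i}{f_l}^2=O(q\sigma).
\]
Since $|\ip\chi g|\le|Z|$ on $\cH_j$, Markov's inequality with $q=2+\log(8J)$ gives the second estimate with probability at least $7/8$. Take an outcome with all three properties, and replace $\chi$ by $-\chi$ if necessary.
\end{proof}

\subsection{Resolvents of quadratic forms}

Fix nonzero vectors $b_1,\dots,b_m\in\R^d$. For a positive semidefinite form $Q$, define $g_Q\in\R^m$ by
\[
g_Q(i)=\frac1{1+Q(b_i)}.
\]
A \emph{reference form} is a positive definite form $K$ with $K(b_i)\le1$ for all $i$.

\begin{definition}
A reference form $K$ \emph{$(\theta,\rho)$-controls} $Q$ if $0\preceq Q\preceq\theta K$, and $K-Q$ has rank at most $\rho$ and at most $k$ positive eigenvalues.
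\end{definition}

This notion is invariant under linear changes of coordinates. The model case is $K=I$ and $Q=\dist(\cdot,F)^2$. Although $Q$ may degenerate in $k$ directions, only $k-1$ of them contribute to the next bound.

\begin{lemma}\label{lem:norm}
Let $K$ be a reference form, $\Lambda\ge2$ and $0\le\delta\le1/8$. Let $\cG$ consist of all $g_{\lambda Q}$ such that $0<\lambda\le\Lambda$, $K$ $(\frac{15}8,4k)$-controls $Q$, and $Q\ge\delta K$ on some hyperplane. Then
\[
\gamma_2(\cG)=O\big(\min\{\Lambda,1/\delta\}^{(k-1)/4}\log\Lambda\big).
\]
\end{lemma}

\begin{proof}
Choose coordinates in which $K=I$. Put $M=I-Q$, $s_i=|b_i|^2$ and $u_i=b_i/|b_i|$. With $\pi_j(s)=s^j/(1+s)^{j+1}$, the geometric series gives
\begin{equation}\label{eq:series}
g_{\lambda Q}(i)=1+\sum_{j\ge1}\pi_j(\lambda s_i)\big(M(u_i)^j-1\big).
\end{equation}

We first bound the radial factor. For $0\le A<j$, Mellin inversion of the Beta integral gives
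\[
\pi_j(s)=\frac1{2\pi \mathrm i}\int_{\operatorname{Re}\zeta=A}\frac{\Gamma(j-\zeta)\Gamma(1+\zeta)}{j!}\,s^\zeta\,d\zeta .
\]
The matrix $(\lambda s_i)^\zeta$ has rank one and entries of modulus at most $\Lambda^A$. Also $|\Gamma(j-\zeta)|\le\Gamma(j-A)$, and $\Gamma(1+\zeta)$ is integrable on the line. Taking $A=0$, or $A=k$ when $j>k$, we find that the vectors $(\pi_j(\lambda s_i))_i$ form a family with $\gamma_2=O(j^{-1}\min\{1,\Lambda/j\}^k)$.

For the angular factor, write $M(u)^j=\ip{u^{\otimes2j}}{M_j}$ with $M_j$ a symmetric tensor. Let $\mu_l$ be the eigenvalues of $M$, and let $c_n=4^{-n}\binom{2n}n\asymp(n+1)^{-1/2}$. In an eigenbasis,
\[
|M_j|^2=\sum_{|\alpha|=j}\binom j\alpha^2\binom{2j}{2\alpha}^{-1}\mu^{2\alpha}
=\frac1{c_j}\sum_{|\alpha|=j}\prod_l c_{\alpha_l}\mu_l^{2\alpha_l}.
\]
This expression increases with each $|\mu_l|$. The hyperplane condition bounds the second largest eigenvalue by $1-\delta$. We may therefore take $\mu_1=1$, $\mu_2=\dots=\mu_k=1-\delta$, and $4k$ further values equal to $7/8$. Exchanging $\alpha_1$ with the largest entry of $\alpha$ does not decrease a term. At the cost of a factor $5k$, we may thus restrict the sum to $\alpha_1\ge j/(5k)$, where $c_{\alpha_1}=O(c_j)$. Since $\sum_n c_n\mu^{2n}=(1-\mu^2)^{-1/2}$,
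\[
|M_j|^2\le O(1)\prod_{l\ge2}\ \sum_{n\le j}c_n\mu_l^{2n}=O\big(\min\{j,1/\delta\}^{(k-1)/2}\big).
\]
Substituting both bounds into~\eqref{eq:series} and summing over $j$ proves the lemma.
\end{proof}

We can dispense with the hyperplane condition if we only ask for accuracy at points where $Q$ dominates the squared distance to some line.

\begin{lemma}\label{lem:extrap}
Fix a constant $C_0\ge4$. For every reference form $K$ there is a family $\cG_K$, with $\gamma_2(\cG_K)=\tO(1)$, that has the following property. If $K$ $(\frac74,3k)$-controls $Q$, $0<\lambda\le m^5$ and $v\ne0$, then some $g\in\cG_K$ satisfies $|g(i)-g_{\lambda Q}(i)|\le1/m$ for every $i$ with
\begin{equation}\label{eq:good}
\min_{\mu\in\R}K(b_i-\mu v)\le C_0\,Q(b_i).
\end{equation}
\end{lemma}

\begin{proof}
Take $K=I$. Let $V$ be the positive eigenspace of $I-Q$, let $W=(V+\R v)\cap v^\perp$, and put $Q_\delta=Q+\delta P_W$. For $\delta\le1/8$, the form $K$ $(\frac{15}8,4k)$-controls $Q_\delta$. If $u\perp v$, then $|P_Vu|\le|P_{V+\R v}u|=|P_Wu|$, so
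\[
Q_\delta(u)\ge|u|^2-|P_Vu|^2+\delta|P_Wu|^2\ge\delta|u|^2 .
\]
Hence Lemma~\ref{lem:norm} applies to $Q_\delta$, and it remains to extrapolate to $\delta=0$.

Let $J=\lceil\log_2m\rceil$, $\delta_0=1/(2C_0)$ and $\delta_1=\delta_0/(4J^2)$. By Markov's inequality for polynomials, every polynomial $p$ of degree at most $J$ satisfies $|p(0)|\le2\max_{[\delta_1,\delta_0]}|p|$. By the Hahn--Banach theorem, some signed measure $\beta$ on $[\delta_1,\delta_0]$, of total variation at most $2$, satisfies $\int p\,d\beta=p(0)$ for all such $p$. Let $\cG_K$ consist of all the vectors $g=\int g_{\lambda Q_\delta}\,d\beta(\delta)$. Lemma~\ref{lem:norm} with $\delta=\delta_1$ gives $\gamma_2(\cG_K)=\tO(1)$.

Under~\eqref{eq:good} we have $|P_Wb_i|^2\le C_0Q(b_i)$. Therefore $g_{\lambda Q_\delta}(i)=g_{\lambda Q}(i)/(1+\theta\delta)$ for some $\theta\in[0,C_0]$ independent of $\delta$. On $[0,\delta_0]$ this is within $2^{-J-1}$ of its Taylor polynomial of degree $J$. Integrating against $\beta$ proves the claim.
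\end{proof}

We now come to the main step. Put $\eta=m^{-2z-2}$. Let $\cQ(K)$ be the set of forms $Q\succeq\frac\eta8K$ that are $(\frac32,2k)$-controlled by $K$.

\begin{theorem}[Dimension-Free Decomposition]\label{thm:decomp}
Let $K$ be a reference form and let $r\ge1$. There are a family $\cG'$ and $m^{O(1)}$ families $\cH_T$ such that:
\begin{enumerate}[label=(\alph*)]
\item $\gamma_2(\cG')=\tO(r^{(k-1)/2})$;
\item each $\cH_T$ has $\gamma_2(\cH_T)=\tO(1)$ and is supported on at most $m/r$ coordinates;
\item for all $Q\in\cQ(K)$ and $0<\lambda\le m^5$, there are $g'\in\cG'$ and $g''\in\bigcup_T\cH_T$ with $\|g_{\lambda Q}-g'-g''\|_\infty\le1/m$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $K=I$. The \emph{candidates} of index $i$ are the vectors $2^lb_i/|b_i|$ with $l\in\mathbb Z$ and $|l|\le C\log m$, where $C$ is a large constant. For a set $T$ of at most $k$ candidates, define
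\[
K_T(x)=\min_{\theta\in\R^T}\Big(\Big|x-\sum_{t\in T}\theta_t\,t\Big|^2+|\theta|^2\Big),
\qquad\text{that is,}\qquad K_T=\Big(I+\sum_{t\in T}tt^\top\Big)^{-1}.
\]
Suppose that $Q\in\cQ(I)$ and $Q(t)\le1/(4k)$ for all $t\in T$. For every $\theta$, the triangle inequality for $\sqrt Q$ gives
$\sqrt{Q(x)}\le\sqrt{3/2}\,|x-\sum\theta_tt|+|\theta|/2$. By Cauchy--Schwarz, $Q\preceq\frac74K_T$. Moreover $I-K_T$ is positive semidefinite of rank at most $k$. Consequently,
\begin{equation}\label{eq:control}
Q(t)\le\tfrac1{4k}\ \text{ for all }t\in T
\quad\Longrightarrow\quad
K_T\ (\tfrac74,3k)\text{-controls }Q .
\end{equation}

\emph{Step 1: $k$ points that serve all the data.}
Fix $Q\in\cQ(I)$. For each $i$, choose the candidate $t_i$ of index $i$ with $\frac1{16k}<Q(t_i)\le\frac1{4k}$. Let $V$ be the positive eigenspace of $I-Q$, so that $\dim V\le k$ and $\dist(t_i,V)^2\le Q(t_i)\le1$. Choose $T\subseteq\{t_1,\dots,t_m\}$ whose projections onto $V$ form a maximum-volume basis of $\{P_Vt_i\}$. Then $t_i=\sum_{t\in T}\theta_tt+e$ with $|\theta_t|\le1$ and $|e|\le k+1$. Thus $K_T(t_i)=O(1)$, and by homogeneity there is a constant $C_1$ with
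\begin{equation}\label{eq:equiv}
\tfrac47\,Q(b_i)\le K_T(b_i)\le C_1Q(b_i)\qquad\text{for all }i .
\end{equation}

\emph{Step 2: $k-1$ sampled points that serve most of the data.}
The choices in this step depend on $Q$ only through $T$. Let $t_i'$ be the candidate of index $i$ with $\frac1{28k}<K_T(t'_i)\le\frac1{7k}$. By~\eqref{eq:equiv} it exists and satisfies $\frac1{28kC_1}\le Q(t_i')\le\frac1{4k}$. Fix a subspace $U\supseteq\spn T$ with $1\le\dim U\le k$, and a nonzero vector $v\in U$. Then $\dist(t_i',U)^2\le K_T(t_i')\le1$. Let $\Pi$ be the projection onto $U\cap v^\perp$, a space of dimension at most $k-1$. For a set $S$ of at most $k-1$ candidates, let
\[
B(T,S)=\Big\{i:\ \Pi t_i'\notin\Big\{\textstyle\sum_{s\in S}\theta_s\,\Pi s:\ |\theta_s|\le1\Big\}\Big\}.
\]
There are $m^{O(1)}$ pairs $(T,S)$. By random sampling and a union bound, some set $R$ of $O(r\log m)$ indices meets every $B(T,S)$ that has more than $m/r$ elements. We fix one such $R$ for all queries.

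Now let $S=S(T)\subseteq\{t_i':i\in R\}$ project to a maximum-volume basis of $\{\Pi t'_i:i\in R\}$. Then $B=B(T,S)$ is disjoint from $R$, so $|B|\le m/r$. For $i\notin B$ we can write
\[
t_i'=\sum_{s\in S}\theta_s\,s+\mu v+e,\qquad|\theta_s|\le1,\quad e\perp U,\quad|e|\le k .
\]
Hence $K_S(t_i'-\mu v)\le k+k^2=O(Q(t_i'))$. For a suitable constant $C_0\ge C_1$, condition~\eqref{eq:good} therefore holds for $K_S$ at every $i\notin B$. By~\eqref{eq:equiv}, it holds for $K_T$ at every $i$.

\emph{Step 3: the decomposition.}
By~\eqref{eq:control} and Lemma~\ref{lem:extrap}, some $g'\in\cG_{K_S}$ is within $1/m$ of $g_{\lambda Q}$ outside $B$, and some $g^*\in\cG_{K_T}$ is within $1/m$ of $g_{\lambda Q}$ everywhere. Put $g''=(g^*-g')\mathbf 1_B$. This proves (b) and (c), with $\cH_T=(\cG_{K_T}-\cG_{K_S})\mathbf 1_B$ and $\cG'=\bigcup_S\cG_{K_S}$. Each $S$ in this union consists of at most $k-1$ candidates with index in $R$. There are $\tO(r^{k-1})$ such sets, so (a) follows from~\eqref{eq:union}.
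\end{proof}

\subsection{Euclidean $(k,z)$-Subspace Approximation}

The next lemma converts relative errors for subspaces into additive errors for controlled forms. It is a conditioning argument, and we prove it in Appendix~\ref{app:normal}.

\begin{lemma}\label{lem:normal}
Let $\cP$ consist of $n$ nonzero weighted points that span a space of dimension $d$, and let $m=\lceil n/2\rceil$. There are distinct points $a_1,\dots,a_m\in\cP$, unit vectors $b_i\in\R^d$, numbers $\omega_i\in[0,1]$, a constant $C$, and a list of $\tO(1)$ reference forms with the following property. For every subspace $F$ of the ambient space with $\dim F\le k$ and positive cost, there are $K$ in the list, $Q\in\cQ(K)$ and $\lambda_0\in(0,8]$ such that
\[
\frac{w(a_i)\dist(a_i,F)^z}{\cost(\cP,F)}=\frac Cn\,\omega_i\Big(\big(\lambda_0Q(b_i)\big)^{z/2}+O(m^{-z-1})\Big),\qquad i=1,\dots,m .
\]
\end{lemma}

\begin{theorem}[One Reduction Step]\label{thm:step}
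Let $z\ge1$ not be an even integer. Let $\cP$ consist of $n$ nonzero weighted points that span a space of dimension $d$, with $n$ sufficiently large. Then $\cP$ has an $\tO(\Delta/n)$-coreset of size at most $15n/16$, where
\[
\Delta=\sqrt d\,\Big(1+(n/d)^{\frac{k-1-2z}{2k}}\Big).
\]
If $k<2z+1$ and $d\le d_0$ for a constant $d_0\ge2$, one may instead take $\Delta=n^{-\frac{2z+1-k}{2(d_0-1)}}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:normal}. For $\chi,g\in\R^m$ write $\mathcal E(g)=\sum_i\chi_i\omega_ig(i)$. We will multiply $w(a_i)$ by $1+\chi_i$, with $\chi$ given by Theorem~\ref{thm:sampler}. This deletes at least $n/16$ points and preserves zero costs. Since $\Delta\ge n^{-z}$ in both cases, it suffices to arrange that $|\mathcal E(t^{z/2})|=\tO(\Delta)$ for every vector $t=(\lambda_0Q(b_i))_i$ as in the lemma. Note that $t\in[0,12]^m$.

For fixed $K$ we have $t_i=\lambda_0s_i(1-M(u_i))$, in the notation of the proof of Lemma~\ref{lem:norm}. So these vectors form a family with $\gamma_2\le\Gamma_0:=8(1+\sqrt{2k})$. Put $H=\sqrt{2\Gamma_0}$. Appendix~\ref{app:identity} gives the coordinatewise identity
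\begin{equation}\label{eq:identity}
t^{z/2}=f(t)+c_z\int_0^H\frac{h^{z-1}}{1+t/h^2}\,dh,
\qquad f(t)=\sum_{j\ge0}\alpha_jt^j,\quad\alpha_j=O(H^{-2j}).
\end{equation}
By submultiplicativity, the vectors $f(t)$ form a family with $\gamma_2=O(1)$.

Let $r=(n/d)^{1/k}\ge1$. For each $K$ in the list, consider the following families:
\begin{itemize}
\item the vectors $f(t)$;
\item for each power of two $\Lambda\in[2,2m^5]$, the vectors $g_{\lambda Q}$ with $Q\in\cQ(K)$ and $\lambda\le\Lambda$, which have $\gamma_2=\tO(\Lambda^{(k-1)/4})$ by Lemma~\ref{lem:norm} with $\delta=0$;
\item the vectors $g_{\lambda Q}$ with $Q\in\cQ(K)$ and $\lambda\le m^5$.
\end{itemize}
Each family depends in an $m^{O(1)}$-Lipschitz way on a scalar of size $m^{O(1)}$ and a bounded matrix of rank at most $2k$. It therefore contains a $1/m$-net in $\ell_\infty$ of size $m^{O(d)}$. Replace each member of the last net by its part $g'$ from Theorem~\ref{thm:decomp}.

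Divide each net by its bound on $\gamma_2$, multiply it by $\omega$, and take the union. There are $\tO(1)$ nets, so by~\eqref{eq:union} the union has $\gamma_2=\tO(1)$. After rescaling, apply Theorem~\ref{thm:sampler} to this union and to all the families $\omega\cH_T$. Since $\sqrt{m/r}\le\sqrt d\,r^{(k-1)/2}$, we obtain
\begin{equation}\label{eq:scales}
|\mathcal E(f(t))|=\tO(\sqrt d),
\qquad
\Big|\mathcal E\Big(\frac1{1+t/h^2}\Big)\Big|=\tO\Big(\sqrt d\,\min\{1/h,r\}^{(k-1)/2}\Big)
\end{equation}
for all $t$ and all $h\in[m^{-2},H]$. The scales $h<m^{-2}$ contribute $O(m^{1-2z})=O(m^{-z})$ to $\mathcal E(t^{z/2})$. Inserting~\eqref{eq:scales} into~\eqref{eq:identity} gives
\[
|\mathcal E(t^{z/2})|=\tO\big(\sqrt d\,(1+r^{(k-1)/2-z})\big),
\]
which is the first claim.

For the second claim we also use the subspace $W_0$. Polynomials of degree at most $2J$, restricted to the unit sphere, form a space of dimension $O(J^{d_0-1})$. For a suitable $J\asymp m^{1/(d_0-1)}$, we can therefore require that $\mathcal E$ vanish on their values at $b_1,\dots,b_m$. In particular, $\mathcal E$ then vanishes on every polynomial in $t$ of degree at most $J$.

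On $[0,12]$, Chebyshev approximation of degree $J$ approximates $1/(1+t/h^2)$ to within $O(e^{-cJh})$ for $h\le H$, and truncation approximates $f$ to within $O(2^{-J})$. Put $h_0=C'J^{-1}\log m$ with $C'$ large. Then $f$ and the scales $h\ge h_0$ contribute $O(m^{-z})$. By~\eqref{eq:scales}, the remaining scales contribute $\tO(h_0^{z-(k-1)/2})=\tO(\Delta)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
Discard the origin and apply Theorem~\ref{thm:step} until at most $N$ points remain. The span of $n$ points in $\R^d$ has dimension at most $\min\{d,n\}$. So the error of a step is both $\tO(n^{-1/2})$ and
\[
\tO\Big(\sqrt d\,n^{-1}+d^{\frac{2z+1}{2k}}\,n^{-\frac{k+2z+1}{2k}}\Big).
\]
In case (iii), it is $\tO_d\big(n^{-\frac{2d+2z-k-1}{2(d-1)}}\big)$. The sizes decrease geometrically, so the accumulated error obeys the same bounds with $N$ in place of $n$. It remains to solve for $N$. The two terms of the display require $N\approx d(\eps\sqrt d)^{-\gamma}$ with $\gamma=1$ and $\gamma=2k/(k+2z+1)$, respectively. When $d\le\eps^{-2}$, the larger value of $\gamma$ dominates.
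\end{proof}

\paragraph{Discussion of the Assumptions}

\begin{remark}[Even powers]
If $z$ is an even integer, then $\dist(a,F)^z$ is a homogeneous polynomial of degree $z$ in $a$. Carath\'eodory's theorem then gives an exact coreset of size $\binom{d+z-1}{z}$. These powers must therefore be excluded from Theorem~\ref{thm:main}.
\end{remark}

\begin{remark}[Regression]
Consider the loss $\sum_i|y_i-Bx_i|^z$ with $k$ features and $d-k$ responses. As $L\to\infty$, the distance from $(Lx,y)$ to the graph of $B/L$ tends to $|y-Bx|$. The limiting argument of Section~\ref{sec:prelims} therefore transfers the upper bounds to this problem.
\end{remark}

\section{Matching Lower Bounds}\label{sec:lower}

We work with the affine problem, whose queries are flats of dimension at most $s=k-1$. For $D\ge k$ put
\[
\gamma(D)=\frac{2D}{2D+2z+1-k}.
\]

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $z\ge1$ not be an even integer, and fix $D\ge k$. There is a constant $C$ such that the following holds for small $\eps$ and $1\le\ell\le\eps^{-2}/\log^C(1/\eps)$. There are unweighted datasets whose $\eps$-coresets for the affine problem must have size
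\begin{enumerate}[label=(\alph*)]
\item $\tilde\Omega(\eps^{-\gamma(D)})$, in dimension $D$;
\item $\tilde\Omega\big(\ell\,(\eps\sqrt\ell)^{-\gamma(D)}\big)$, in dimension $D+\ell$;
\item $\tilde\Omega(\sqrt\ell/\eps)$, in dimension at most $\log_2(1/\eps)+1+\ell$.
\end{enumerate}
\end{theorem}

This completes the proof of Theorem~\ref{thm:main}. Part (iii), and part (i) for $d=k+1$, follow from (a) with $D=d-1$. The rest of (i) follows from (b) with $D=k$, and (ii) follows from (c). In both cases we take $\ell$ as large as the dimension and the theorem allow, so that $\ell=\tilde\Omega(d)$. The case $d\ge\eps^{-2}$ also follows from (c).

\begin{proof}
Let $A$ be a finite set in a Euclidean space and let $0<h\le1$; both are chosen below. In case (a) the dataset is $A$, and we set $\ell=1$. In cases (b) and (c) it is $\{(a,he_l):a\in A,\ l\le\ell\}$, where $e_1,\dots,e_\ell$ are orthonormal vectors in $\ell$ new coordinates. In all cases it has $n=\ell|A|$ points.

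Suppose that weights $w$, supported on at most $n/2$ points, form an $\eps$-coreset. Put $\xi=w-1$ and group its entries into vectors $\xi_a\in\R^\ell$. Then $\sum_a|\xi_a|^2\ge n/2$. A distant query shows that the total weight is at most $2n$, so $\|\xi\|_1\le3n$.

\emph{Step 1: a vector-valued error bound.}
Let $\bar\eps=\eps\log(1/\eps)$. For a query flat $F$ in the space of $A$, let $R_F=1+\max_{a\in A}\dist(a,F)$. We claim that
\begin{equation}\label{eq:vector}
\Big|\sum_{a\in A}\xi_a\,G\big(\dist(a,F)/h\big)\Big|=O\big(\bar\eps\,n\,h^{-z}R_F^z\big),
\end{equation}
where $G(t)=t^z$ in case (a), and $G(t)=(1+t^2)^{z/2-1}$ otherwise. In case (a), this is the coreset property.

In the other cases, fix a unit vector $u\in\R^\ell$. The error on the flat $F\times\{\lambda hu\}$ is
\[
\Phi(\lambda)=\sum_{a,l}\xi_{a,l}\big(\dist(a,F)^2+h^2(1-2\lambda u_l+\lambda^2)\big)^{z/2}.
\]
On the complex disc $|\lambda|\le1/4$, this function is holomorphic and $O(nR_F^z)$. On the real diameter, it is $O(\eps nR_F^z)$. Its Taylor polynomial of degree $\lceil\log_2(1/\eps)\rceil$ is therefore $O(\eps nR_F^z)$ on $[-\frac18,\frac18]$. Bernstein's inequality gives $|\Phi'(0)|=O(\bar\eps nR_F^z)$. Since
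\[
\Phi'(0)=-zh^z\Big\langle u,\sum_a\xi_aG(\dist(a,F)/h)\Big\rangle
\]
and $u$ is arbitrary, \eqref{eq:vector} follows.

\emph{Step 2: the Fourier transform of $G$.}
Let $\alpha\notin\{0,1,2,\dots\}$ and $c\ge0$, with $c>0$ or $\alpha>0$. Away from the origin, the distributional Fourier transform of $(c^2+|y|^2)^\alpha$ on $\R^\nu$ equals
\begin{equation}\label{eq:fourier}
\frac{\pi^{\nu/2}}{\Gamma(-\alpha)}\int_0^\infty e^{-c^2\tau-|\zeta|^2/(4\tau)}\,\tau^{-\alpha-\nu/2-1}\,d\tau .
\end{equation}
This is the classical formula for powers and multiquadrics~\cite[Chapter~8]{Wen05}, written in integral form. The function~\eqref{eq:fourier} is smooth and never zero. It applies to both choices of $G$, because $z$ is not an even integer.

\emph{Step 3: proof of (a) and (b).}
Let $\nu=D-s\ge1$. Fix a nonzero real radial Schwartz function $\psi$ on $\R^\nu$ whose Fourier transform is supported in $\{1\le|\zeta|\le2\}$. By Step 2, $\psi=\varphi*G(|\cdot|)$ for a radial Schwartz function $\varphi$. Let $A=(\kappa h\mathbb Z)^D\cap[0,1]^D$, where $\kappa$ is a large constant. For an $s$-dimensional subspace $V\subset\R^D$ and $y\in V^\perp$, put
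\[
X(V,y)=\sum_{a\in A}\xi_a\,\psi\big((P_{V^\perp}a-y)/h\big).
\]
Integrating~\eqref{eq:vector} over the flats $V+y+hx$, $x\in V^\perp$, against $\varphi(x)$ gives
\begin{equation}\label{eq:Xupper}
|X(V,y)|=O(\bar\eps\,n\,h^{-z})\qquad\text{for }|y|\le2\sqrt D .
\end{equation}

Now choose $V$ uniformly at random. Plancherel's theorem and polar coordinates give
\[
\E_V\int_{V^\perp}|X(V,y)|^2dy=h^\nu\sum_{a,a'}\ip{\xi_a}{\xi_{a'}}\,\Psi\Big(\frac{a-a'}h\Big),
\qquad
\Psi(x)=c'\int_{\R^D}\frac{|\hat\psi(|\zeta|)|^2}{|\zeta|^{s}}\,e^{\mathrm i\ip\zeta x}d\zeta ,
\]
with $c'>0$. The function $\Psi$ is a Schwartz function on $\R^D$, and $\Psi(0)>0$. Choose $\kappa$ so that $\sum_{x\in\kappa\mathbb Z^D\setminus\{0\}}|\Psi(x)|\le\Psi(0)/2$. By diagonal dominance, the expected integral is at least $\frac12\Psi(0)h^\nu\sum_a|\xi_a|^2$.

For $|y|>2\sqrt D$ and any fixed $j$, Cauchy--Schwarz and the decay of $\psi$ give $|X|^2=O\big(|A|(h/|y|)^{j}\big)\sum_a|\xi_a|^2$. So these $y$ account for at most half of the lower bound, once $h$ is below a constant. Comparing with~\eqref{eq:Xupper}, we get $h^\nu n=O(\bar\eps^2n^2h^{-2z})$. As $n\asymp\ell h^{-D}$, this says that
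\[
h^{D+z-s/2}=O(\bar\eps\sqrt\ell).
\]
The exponent on the left equals $D/\gamma(D)$. Take $h=C'(\bar\eps\sqrt\ell)^{\gamma(D)/D}$ with $C'$ large. The assumption on $\ell$ makes this $h$ small, and we reach a contradiction. Every coreset thus has more than $n/2\asymp\ell(\bar\eps\sqrt\ell)^{-\gamma(D)}$ points.

\emph{Step 4: proof of (c).}
Let $A=\{0,1\}^{q}\times\{0\}\subset\R^{q+1}$ with $0\le q\le\log_2(1/\eps)$, and let $h=1/(2\log(1/\eps))$. Some $a_0\in A$ has $|\xi_{a_0}|^2\ge\ell/2$. Let $F_t$ be the single point obtained from $a_0$ by setting its last coordinate to $ht$. Then
\[
G(\dist(a,F_t)/h)=(c_a^2+t^2)^{z/2-1},\qquad c_a^2=1+|a-a_0|^2/h^2 .
\]
Fix a nonzero Schwartz function $\varphi$ on $\R$ whose Fourier transform is even, nonnegative and supported in $\{1\le|\zeta|\le2\}$. Put $I(c)=\int\varphi(t)(c^2+t^2)^{z/2-1}dt$. By~\eqref{eq:fourier}, $I(1)\ne0$. For $c\ge1$ and $|\zeta|\ge1$ we have
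\[
c^2\tau+\frac{|\zeta|^2}{4\tau}\ge\frac c2+\frac12\Big(\tau+\frac1{4\tau}\Big),
\]
so $I(c)=O(e^{-c/2})$. In particular, $I(c_a)=O(\eps)$ for $a\ne a_0$.

Integrating~\eqref{eq:vector} against $\varphi$ now gives
\[
\sqrt{\ell/2}\le|\xi_{a_0}|=O\big(\bar\eps\,n\,h^{-z}(q+1)^{z/2}+\eps n\big)\le\eps\,n\log^{C_2}(1/\eps)
\]
for a constant $C_2$. Choose the largest $q$ for which $n=2^q\ell$ violates this inequality. Such a $q\ge0$ exists by the assumption on $\ell$, and it is at most $\log_2(1/\eps)$. Every coreset of this dataset has more than $n/2=\tilde\Omega(\sqrt\ell/\eps)$ points.
\end{proof}

\section{Conclusion and Future Work}

For subspace approximation of fixed rank, correlated sampling beats the $\eps^{-2}$ rate on every dataset as soon as $d$ is smaller than $\eps^{-2}$ by a polylogarithmic factor. Theorem~\ref{thm:main} gives the optimal size up to logarithmic factors, with one exception. When $k<2z+1$ and $d\to\infty$ more slowly than $\log(1/\eps)$, our bounds determine the size only as $\eps^{-1+o(1)}$.

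The powers of the logarithms in our upper bounds grow with $k$, so the optimal size for growing rank remains open. We have proved existence and have not analyzed running time; a construction in nearly linear time would be of practical interest. Our sampler is not determinantal, and we do not know whether a determinantal point process can attain the same exponents.

\appendix

\section{Technical results related to Theorem~\ref{thm:step}}

\subsection{Proof of Lemma~\ref{lem:normal}}\label{app:normal}

\begin{proof}
By homogeneity we may absorb the weights into the points. Identify their span with $\R^d$. On this span, each form $\dist(\cdot,F)^2$ equals $I$ minus a positive semidefinite form of rank at most $k$. Projecting $F$ onto the span does not increase its cost, so there is an optimal subspace $X\subseteq\R^d$ of dimension $\min\{k,d\}$. Let $\mathrm{OPT}$ be its cost and let $Y=X^\perp$. If $Y\ne\{0\}$, then $\mathrm{OPT}>0$.

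\emph{Conditioning.}
The function $u\mapsto(\sum_a|\ip ua|^z)^{1/z}$ is a norm on $X$. By John's theorem it is within a factor $\sqrt k$ of $|Gu|$, for some positive definite map $G$ on $X$. For any linear map $L$ defined on $X$, testing against unit vectors in its range gives
\[
\sum_a|LP_Xa|^z\asymp\|LG\|^z .
\]
Extend $G$ to $\R^d$ as $\mathrm{OPT}^{1/z}$ times the identity on $Y$. Taking $L=G^{-1}$ gives $\sum_a|G^{-1}a|^z=O(1)$. Next, the triangle inequality gives
\[
\sum_a\dist(P_Xa,F)^z=O(\cost(\cP,F)+\mathrm{OPT})=O(\cost(\cP,F)).
\]
Taking $L=I-P_F$, we find a constant $C_3\ge1$ such that
\[
Q_F(b):=\frac{\dist(Gb,F)^2}{C_3^2\cost(\cP,F)^{2/z}}\le|b|^2\qquad\text{for all }b\in\R^d.
\]
Let $a_1,\dots,a_m$ be the points with the smallest values of $|G^{-1}a|$, so that $|G^{-1}a_i|^z=O(1/n)$. Put $b_i=G^{-1}a_i/|G^{-1}a_i|$. Then the left side in the lemma equals $\frac Cn\omega_iQ_F(b_i)^{z/2}$, with $\omega_i\in[0,1]$ independent of $F$. Replacing $Q_F$ by $Q'=Q_F+\eta I$ changes $Q_F(b_i)^{z/2}$ by $O(\sqrt\eta)=O(m^{-z-1})$.

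\emph{Reference forms.}
Let $E=G^2/(C_3^2\cost(\cP,F)^{2/z})+\eta I$. Then $E-Q'$ is positive semidefinite of rank at most $k$. The form $E$ is diagonal in a fixed eigenbasis of $G$ adapted to $X\oplus Y$. On $Y$ it equals a scalar $e\in[\eta,2]$; if $Y=\{0\}$, put $e=1$.

Let $K^*$ be obtained from $E$ by capping its diagonal entries at $8$. Write $b=b'+b''$, where $b'$ is the part on the capped coordinates. Since $Q'\preceq2I$ and $Q'\preceq E$,
\[
Q'(b)\le5Q'(b')+\tfrac54Q'(b'')\le\tfrac54\big(8|b'|^2+E(b'')\big)=\tfrac54K^*(b).
\]
Obtain $K'$ from $K^*$ by rounding each diagonal entry on $X$ down to a number $e(6/5)^l$ with $l\in\mathbb Z$. Then $\frac\eta8K'\preceq Q'\preceq\frac32K'$. Also $E-K'$ is positive semidefinite of rank at most $k$. Hence $K'-Q'=(E-Q')-(E-K')$ has rank at most $2k$ and at most $k$ positive eigenvalues.

Put $\lambda_0=\|K'\|\le8$, $K=K'/\lambda_0$ and $Q=Q'/\lambda_0$. Then $K\preceq I$ is a reference form and $Q\in\cQ(K)$. The form $K$ is determined by at most $k$ integers $l$, each of size $O(\log m)$. So it belongs to a list of $\tO(1)$ forms that does not depend on $F$.
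\end{proof}

\subsection{An integral identity}\label{app:identity}

We prove~\eqref{eq:identity} for a scalar $t\in[0,12]$. Let $l=\lfloor z/2\rfloor$. Since $z$ is not an even integer, $0<z-2l<2$. The substitution $h=\sqrt t\,u$ shows that
\[
t^{z/2}=c\int_0^\infty\frac{t^{l+1}}{h^2+t}\,h^{z-2l-1}\,dh
\]
for a constant $c>0$.

For $h\ge H$ we have $t<H^2$, so we may expand $1/(h^2+t)$ in powers of $t/h^2$. This part of the integral is a power series in $t$ whose $j$-th coefficient is $O(H^{-2j})$. For $h\le H$, write
\[
\frac{t^{l+1}}{h^2+t}=\sum_{j=0}^{l}(-h^2)^{l-j}\,t^j+\frac{(-1)^{l+1}h^{2l}}{1+t/h^2}.
\]
The sum integrates to a polynomial in $t$ of degree $l$. The last term gives the integral in~\eqref{eq:identity}, with $c_z=(-1)^{l+1}c$. \qed

\end{document}
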